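# A Privacy–Accuracy Trichotomy for Consensus on Increasing Analytic Functions When Colluding Nodes Observe a Cut

Claude

*Autonomous unpublished manuscript*

**Abstract.** A directed network can compute the exact average of its initial values while protecting every node that has one honest neighbor. We determine what this protection costs when the average is replaced by a real-analytic function $f$ of $N\ge4$ bounded real values, with positive partial derivatives. Privacy is measured by a radius. Changes within this radius, made by connected honest nodes and preserving $f$, may move the view of $t$ colluding nodes by at most a fixed small $\delta$ in total variation. We assume either that $f$ is symmetric and the colluders can observe a cut between two edges, or that the underlying graph is 2-connected and $t\ge N/2$. For fixed $f$ and $\delta$, the best radius compatible with error $\eta\to0$ then has one of three orders. It is infinite if $f$ depends only on one sum and on the value of one node. It is $\Theta(1/\sqrt{\log(1/\eta)})$ for every other $f$ that locally solves an equation $\sum_i\psi_i(x_i,f)=0$, as in decentralized optimization. It is $\Theta(\sqrt\eta)$ for all remaining $f$. The converse bounds hold for all algorithms with independent local randomness, including those with real-valued messages and infinitely many rounds.

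## I. Introduction

Consensus lets a network agree on a function of its data without a central aggregator. The average is the best understood case. Robust estimation and decentralized optimization call for other functions, and the data in these applications are often sensitive.

Privacy for the average is well understood. Differential privacy forces an error in the consensus value [2], [3], whereas perturbations that cancel across the network do not [4], [5]. Gao and Wang [1] obtained exact private average consensus on directed graphs by randomizing the weights of push-sum. In their algorithm, any change in one node's value can be hidden by an opposite change at an honest neighbor. The approach was later carried over to decentralized optimization [6]. This raises two questions. How far beyond the average does privacy without loss of accuracy extend? Where it ends, how much accuracy must be given up?

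Earlier work gives partial answers. On a complete graph with an honest majority, every finite function can be computed privately [7]. Without an honest majority, the only private Boolean functions are exclusive-ors of local functions [8]. The private finite functions of two parties are also characterized [9], [10]. These are feasibility results. Quantitative bounds are known under differential privacy for particular functions, such as inner products [11] and products [12]. Leakage bounds for exact maximum and median consensus, against an adversary who sees every link, are given in [13]. To our knowledge, the optimal trade-off has not been determined for a general class of consensus functions.

In this paper we determine its order for analytic functions with positive partial derivatives, against computationally unbounded honest-but-curious nodes. We cover symmetric functions when the colluders can observe a cut between two edges, and arbitrary such functions on 2-connected graphs without an honest majority. Suppose that changes of size $\Delta$ are to be hidden, up to a fixed small total variation distance. As $\Delta\to0$, the least possible error is
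$$0,\qquad e^{-\Theta(1/\Delta^2)},\qquad\text{or}\qquad\Theta(\Delta^2),$$
and the first two derivatives of $f$ decide which. The first two cases together consist of the functions that locally solve an additive equation. Thus the structure used in decentralized optimization is necessary, as well as sufficient, for an error of smaller order than $\Delta^2$.

The main technical contribution is the converse in the middle case. We show that each halving of the error uses about $\Delta^2$ of the privacy budget, and that these costs add up over all scales for every algorithm.

## II. Preliminaries

### A. Graph Theory

The network is a strongly connected directed graph $\mathcal G=(\mathcal V,\mathcal E)$ with $\mathcal V=\{1,\dots,N\}$, known to all nodes. We write $\bar{\mathcal G}$ for the underlying undirected graph. A *link* belongs to $\mathcal G$ and an *edge* belongs to $\bar{\mathcal G}$. Any node can deliver a value to all nodes by flooding.

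**Definition 1.** Two disjoint edges $e,e'$ are *$t$-separated* if there are sets $\mathcal S,\mathcal A,\mathcal A'\subset\mathcal V$ such that:

1. $e\subset\mathcal S$ and $e'\cap\mathcal S=\emptyset$;
2. $|\mathcal A|,|\mathcal A'|\le t$, $\mathcal A\cap e=\emptyset$ and $\mathcal A'\cap e'=\emptyset$;
3. each of $\mathcal A,\mathcal A'$ contains an endpoint of every link between $\mathcal S$ and $\mathcal V\setminus\mathcal S$.

If $t\ge N/2$, any two disjoint edges are $t$-separated: take $|\mathcal S|=\lfloor N/2\rfloor$, $\mathcal A=\mathcal V\setminus\mathcal S$ and $\mathcal A'=\mathcal S$. Sparse graphs need far fewer colluders. A ring with $N\ge6$ has 2-separated edges, and a path with $N\ge5$ has 1-separated edges.

### B. The Conventional Masked Summation Algorithm

We use the standard modular masking of sums; see, e.g., [5]. Node $i$ holds a number $y_i$ with a public bound, and $M$ is large enough that $\sum_iy_i$ is determined by its residue modulo $M$.

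---

**Algorithm 0:** Masked summation

1. Each node sends an independent uniform element of $\mathbb R/M\mathbb Z$, called a mask, to each out-neighbor.
2. Node $i$ adds its received masks to $y_i$, subtracts its sent masks, and floods the result modulo $M$.
3. Each node adds the flooded values.

---

**Lemma 1.** Let $\mathcal C$ be connected in $\bar{\mathcal G}$ and disjoint from a set of nodes $\mathcal A$. The law of everything that $\mathcal A$ sees in Algorithm 0 depends on $(y_i)_{i\in\mathcal C}$ only through $\sum_{i\in\mathcal C}y_i$ modulo $M$.

*Proof:* A change of $(y_i)_{i\in\mathcal C}$ with zero sum is the divergence of a signed flow on a spanning tree of $\mathcal C$. Translating the masks on the corresponding links by this flow restores all flooded values. The translation preserves the law of the masks and changes no mask seen by $\mathcal A$. ∎

### C. Consensus Functions

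The initial values form a vector $x$ in the cube $X=[x_{\min},x_{\max}]^N$. Subscripts on $f$ denote partial derivatives.

**Assumption 1.** $N\ge4$, the function $f$ is real-analytic on a neighborhood of $X$, and $f_i>0$ on $X$ for every $i$.

**Definition 2.** The function $f$ is *implicitly additive* if, near each point of $X$, there are smooth functions $\psi_i(x_i,\theta)$ with $\partial\psi_i/\partial x_i>0$ and
$$\sum_{i=1}^N\psi_i(x_i,f(x))=0.\tag{1}$$
We say that $f$ has

- *type I* if $f(x)=F\big(x_c,\sum_{i\ne c}\varphi_i(x_i)\big)$ on $X$ for some node $c$, where $F$ and the $\varphi_i$ are smooth, $\varphi_i'>0$, and $F$ is strictly increasing in its second argument;
- *type II* if it is implicitly additive and does not have type I;
- *type III* if it is not implicitly additive.

For distinct $i,l,j,m$, define
$$H_{ij}=\frac{f_{ij}}{f_if_j},\qquad Q_{il,jm}=H_{ij}-H_{im}-H_{lj}+H_{lm}.$$
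Differentiation gives
$$\partial_j\log(f_i/f_l)=f_j\,(H_{ij}-H_{lj}).\tag{2}$$

**Lemma 2.** Under Assumption 1:

1. $f$ is implicitly additive if and only if every $Q_{il,jm}$ vanishes identically.
2. $f$ has type I with distinguished node $c$ if and only if $H_{ij}\equiv H_{lj}$ for all distinct $i,l,j$ with $i,l\ne c$.

In particular, type I functions are implicitly additive, so $f$ has exactly one type.

*Proof:* See the Appendix. ∎

## III. The Privacy-Preserving Algorithms and Performance Analysis

We first specify the admissible algorithms and the attack model. The nodes have independent private random seeds. In each of countably many rounds, a node sends on each outgoing link a Borel function of its value, its seed and the messages it has received. Seeds and messages lie in standard Borel spaces. The output $Y_i$ of node $i$ is a Borel function of everything it ever sees, for example the limit of its estimates. The algorithm is *$\eta$-accurate* if $\mathbb E(Y_i-f(x))^2\le\eta^2$ for all $i$ and all $x\in X$.

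**Definition 3.** A *coalition* $\mathcal A$ is a set of at most $t$ nodes that follow the algorithm and pool their information. Its *view* consists of its values, its seeds, and all messages that it sends or receives. Inputs $x,x'\in X$ are *$\mathcal A$-equivalent* if $f(x)=f(x')$ and they agree outside some connected set $\mathcal C\subset\mathcal V\setminus\mathcal A$.

For the average and $|\mathcal C|=2$, these are the variations used in the privacy proofs of [1]. Those proofs show that the same view is possible under both inputs. We ask that it be almost equally likely. Measuring the privacy of an approximation against the exact function follows [14].

**Definition 4.** An algorithm is *$(\Delta,\delta)$-private* if, for every coalition $\mathcal A$ and all $\mathcal A$-equivalent $x,x'$ with $\|x-x'\|_2\le\Delta$, the two laws of its view have total variation distance $\mathrm{TV}\le\delta$. The *privacy radius* $\Delta^*(\eta)$ is the supremum of the $\Delta$ for which an $\eta$-accurate, $(\Delta,\delta)$-private algorithm exists.

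**Assumption 2.** At least one of the following holds:

- (a) $f$ is symmetric and $\bar{\mathcal G}$ has two $t$-separated edges;
- (b) $\bar{\mathcal G}$ is 2-connected and $t\ge N/2$.

**Theorem 1.** There is an absolute constant $\delta_0>0$ with the following property. Let Assumptions 1 and 2 hold, and fix $0<\delta\le\delta_0$. As $\eta\to0$,
$$\Delta^*(\eta)=\begin{cases}\infty&\text{if $f$ has type I},\\[2pt] \Theta\big(1/\sqrt{\log(1/\eta)}\big)&\text{if $f$ has type II},\\[2pt] \Theta(\sqrt\eta)&\text{if $f$ has type III}.\end{cases}$$
The implied constants depend on $f$, $X$, $N$ and $\delta$.

This section proves that these radii are attainable, and Section IV proves the converses. The letters $C$ and $c$, when not naming a node, denote positive constants that depend only on $f$, $X$ and $N$.

### A. Privacy-Preserving Consensus Algorithms

Each occurrence of $\xi_i$ below is a fresh random variable with density $\cos^2(\pi y/2)$ on $[-1,1]$.

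---

**Algorithm 1:** Type I

1. Run Algorithm 0 with $y_i=\varphi_i(x_i)$ for $i\ne c$, and with $y_c$ a private uniform element of $\mathbb R/M\mathbb Z$.
2. Node $c$ subtracts $y_c$, recovers $\sum_{i\ne c}\varphi_i(x_i)$, and floods $f(x)$.

---

For type II, write $\Psi(x,\theta)=\sum_i\psi_i(x_i,\theta)$. Differentiating (1) shows that $\partial_\theta\Psi(x,f(x))<0$. By compactness, $X$ is covered by the interiors of finitely many closed boxes $B$, each with a compact interval $J\supset f(B)$ and a representation (1) such that
$$0<\mu\le-\partial_\theta\Psi\le L\quad\text{on }B\times J.$$
Let $\ell$ bound the lengths of the intervals $J$. Choose $\bar\sigma>0$ so that every set $\{x\in X:\|x-z\|_\infty\le\bar\sigma\}$ lies in one of the boxes. Put $\rho=1-\mu/(2L)$ and $\nu_k=\mu\ell\rho^k/(2N)$. Geometrically decaying noise of this kind was used for consensus in [2].

---

**Algorithm 2:** Type II

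1. Node $i$ floods $z_i=x_i+\bar\sigma\xi_i$. By a fixed rule, the nodes select a box containing $\{x'\in X:\|x'-z\|_\infty\le\bar\sigma\}$ and a point $\theta_0$ of its interval $J$.
2. For $k=0,\dots,K-1$:
   - (a) Run Algorithm 0 with $y_i=\psi_i(x_i,\theta_k)+\nu_k\xi_i$.
   - (b) Let $\theta_{k+1}$ be the projection of $\theta_k+L^{-1}\sum_iy_i$ onto $J$.
3. Output $\theta_K$.

---

**Algorithm 3:** Any type, with a parameter $0<\sigma\le1$

1. Node $i$ floods $x_i+\sigma\xi_i$. Let $z$ be the projection of the flooded vector onto $X$.
2. Run Algorithm 0 with $y_i=f_i(z)(x_i-z_i)+\sigma^2\xi_i$.
3. Output $f(z)+\sum_iy_i$.

---

### B. Convergence Analysis

**Theorem 2.** Under Assumption 1, Algorithm 1 is exact. In every execution, Algorithm 2 satisfies
$$|\theta_k-f(x)|\le\ell\rho^k,\tag{3}$$
and Algorithm 3 has error at most $C\sigma^2$.

*Proof:* The first claim is immediate. For the second, the map $\theta\mapsto\theta+\Psi(x,\theta)/L$ fixes $f(x)$ and has Lipschitz constant at most $1-\mu/L$ on $J$. By induction,
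$$|\theta_{k+1}-f(x)|\le(1-\mu/L)\ell\rho^k+N\nu_k/L=\ell\rho^{k+1}.$$
The third claim follows from Taylor's theorem, since $\|x-z\|_\infty\le\sigma$. ∎

### C. Privacy-Preserving Performance Analysis

**Theorem 3.** Let Assumption 1 hold, let $\mathcal A$ have any size, and let $x,x'$ be $\mathcal A$-equivalent. The total variation distance between the two views is $0$ for Algorithm 1, at most $C\sqrt{K+1}\,\|x-x'\|_2$ for Algorithm 2, and at most $C\|x-x'\|_2/\sigma$ for Algorithm 3.

*Proof:* Let $\mathcal C$ be as in Definition 3.

*Algorithm 1.* If $c\in\mathcal C$, then $\sum_{\mathcal C}y_i$ is uniform under both inputs. If $c\notin\mathcal C$, then $f(x)=f(x')$ forces $\sum_{\mathcal C}\varphi_i(x_i)=\sum_{\mathcal C}\varphi_i(x_i')$. In both cases Lemma 1 applies, and the final flooded value is the same.

For the other algorithms we use the Hellinger distance $d_H(P,P')=\|\sqrt P-\sqrt{P'}\|_2$, which satisfies $\mathrm{TV}\le d_H\le\sqrt{2\,\mathrm{TV}}$. We need two facts.

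First, translating $\sigma\xi_i$ by $h$ moves its law by at most $\pi|h|/(2\sigma)$ in $d_H$, because the derivative of $\cos(\pi y/2)$ has norm $\pi/2$ in $L^2[-1,1]$. By Lemma 1 and data processing, the same bound applies to a call of Algorithm 0 with noise scale $\sigma$ in which the noiseless sum over $\mathcal C$ changes by $h$.

Second, suppose a view is revealed in stages, and stage $k$ has conditional distance at most $e_k$ after each history that is possible under both inputs. Then $d_H^2\le\sum_ke_k^2$. This follows by integrating the affinity $\int\sqrt{dP\,dP'}=1-d_H^2/2$ one stage at a time, starting from the last.

*Algorithm 2.* Step 1 has distance at most $C\|x-x'\|_2$. After a history possible under both inputs, $x$ and $x'$ lie in the same box and (3) holds. Both $\Psi(x,\cdot)$ and $\Psi(x',\cdot)$ vanish at $f(x)$. Hence
$$|\Psi(x,\theta_k)-\Psi(x',\theta_k)|=\Big|\int_{f(x)}^{\theta_k}\big(\partial_\theta\Psi(x,\theta)-\partial_\theta\Psi(x',\theta)\big)d\theta\Big|\le C\rho^k\|x-x'\|_2.$$
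The noise scale is also proportional to $\rho^k$, so each iteration has distance at most $C\|x-x'\|_2$.

*Algorithm 3.* Step 1 has distance at most $C\|x-x'\|_2/\sigma$. After a history possible under both inputs, the segment from $x'$ to $x$ lies within $\sigma$ of $z$ in each coordinate. The integral of $\nabla f\cdot(x-x')$ along this segment is zero, so $|\nabla f(z)\cdot(x-x')|\le C\sigma\|x-x'\|_2$. Dividing by the noise scale $\sigma^2$ gives the claim. ∎

Taking $K=O(\log(1/\eta))$ and $\sigma^2=c\eta$ gives the radii in Theorem 1.

## IV. Limits That Apply to Every Algorithm

### A. Reduction to Two Parties

**Lemma 3.** Under Assumptions 1 and 2, the nodes can be labeled so that $\{1,2\}$ and $\{3,4\}$ are $t$-separated edges and, at some interior point of $X$:

1. $Q_{12,34}\ne0$, if $f$ has type III;
2. $\partial_3(f_2/f_1)\ne0$ and $\partial_1(f_4/f_3)\ne0$, if $f$ has type II.

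*Proof:* See the Appendix. ∎

Translate this point to the origin and fix $x_5=\dots=x_N=0$. With $\mathcal S$ as in Definition 1, let Alice run the nodes in $\mathcal S$ and let Bob run the others. Their inputs are $a=(x_1,x_2)$ and $b=(x_3,x_4)$, and we write $f(a,b)$.

Let $T$ be the sequence of messages crossing the cut. Both coalitions in Definition 1 see $T$. Therefore, in a $(\Delta,\delta)$-private algorithm, moving $a$ alone or $b$ alone by at most $\Delta$, without changing $f$, moves the law of $T$ by at most $\delta$.

**Lemma 4.** Fix finitely many distributions of $(a,b)$, and let $\eta,\zeta>0$. There is a two-party protocol with the same inputs and seeds, and with finitely many finite-valued messages, that has the following property. Under each of the distributions, with probability at least $1-\zeta$, its transcript equals a fixed function of $T$ and Bob's output $\hat Y$ satisfies $|\hat Y-Y_3|\le\eta$.

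*Proof:* Work under the average of the distributions. List $T$ as $T_1,T_2,\dots$, so that each term is a function of the earlier terms and of one party's data (input and seeds). Encode each term as an infinite binary string.

The output $Y_3$ is measurable with respect to Bob's data and all these bits. So, with arbitrarily high probability, it is within $\eta$ of a function of Bob's data and finitely many bits of $T_1,\dots,T_n$, for some $n$. Mark these bits.

Now take $k=n,n-1,\dots,1$. With arbitrarily high probability, the marked bits of $T_k$ equal a function of the sender's data and finitely many bits of $T_1,\dots,T_{k-1}$. Mark those bits too.

The new protocol evaluates and sends these functions in increasing order of $k$. Outside $n+1$ events of arbitrarily small probability, it reproduces the marked bits and approximates $Y_3$. ∎

We apply Lemma 4 with $\zeta\le\min\{\delta/2,1/16\}$. Each privacy bound $\delta$ then becomes $2\delta$, on average over the input pairs in question. By Chebyshev's inequality, under each of the chosen distributions,
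$$\Pr\big(|\hat Y-f(a,b)|\le5\eta\big)\ge7/8.\tag{4}$$

A partial transcript $\tau$ occurs exactly when each party's data are consistent with it. Its probability therefore factors as
$$P_{a,b}(\tau)=\alpha_\tau(a)\,\beta_\tau(b).\tag{5}$$
For the same reason, the law of Bob's seeds given $\tau$ does not depend on $a$. If the inputs are independent, the two parties' data remain independent given $\tau$.

### B. Functions of Type III

**Theorem 4.** Let Assumptions 1 and 2 hold, let $f$ have type III, and let $0<\delta<1/64$. For sufficiently small $\Delta$, every $\eta$-accurate, $(\Delta,\delta)$-private algorithm has $\eta\ge c\Delta^2$.

*Proof:* Choose smooth curves $a(s)$ and $b(s)$ through the origin with $f(a(s),0)=f(0,b(s))=f(0,0)$. Parametrize them so that their initial velocities are $(1/f_1,-1/f_2)$ and $(1/f_3,-1/f_4)$. The function $f(a(s),b(s'))-f(0,0)$ vanishes on both axes, so
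$$f(a(s),b(s))-f(0,b(s))=Q_{12,34}(0)\,s^2+O(s^3).$$
Take $s=c\Delta$ so that $a=a(s)$ and $b=b(s)$ have norm at most $\Delta$. Apply Lemma 4 to the four inputs in $\{0,a\}\times\{0,b\}$.

Both $P_{a,0}$ and $P_{0,b}$ are within $2\sqrt\delta$ of $P_{0,0}$ in $d_H$. By (5), $d_H(P_{0,0},P_{a,b})=d_H(P_{a,0},P_{0,b})$, which is the cut-and-paste identity of [15]. The triangle inequality now gives
$$\mathrm{TV}(P_{0,b},P_{a,b})\le6\sqrt\delta<3/4.$$
Bob has the same input in both cases, so the two laws of $\hat Y$ obey the same bound. By (4), this requires $|f(a,b)-f(0,b)|\le10\eta$. ∎

### C. Functions of Type II

For type II, the four inputs above have the same value of $f$, so that argument gives nothing. We instead follow the finest scale on which the transcript has begun to locate the inputs.

Our tool is the triangular discrimination (see [16]),
$$d(y,y')=\frac{(y-y')^2}{y+y'}\quad(y,y'\ge0),\qquad d(0,0)=0.$$
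For nonnegative vectors, $d$ denotes the sum over coordinates. For $p\ge0$ on $\mathbb R$ with $\|p\|_1\le1$, put
$$D_p(h)=\int d\big(p(u),p(u+h)\big)\,du,\qquad \bar D_p(\sigma)=\int_{-1}^1(1-|y|)\,D_p(\sigma y)\,dy.$$

**Lemma 5.**

1. The function $d$ is homogeneous of degree one, is 3-Lipschitz in each argument, and satisfies $d(y,y')\le|y-y'|$. Moreover, $\sqrt d$ is a metric on nonnegative vectors.
2. Let $k,k'$ be probability vectors, and let $y_-=\min\{y,y'\}$ and $y_+=\max\{y,y'\}>0$. Then
$$\frac{y_-^2}{y_+}\,d(k,k')\le d(yk,y'k')-d(y,y')\le4y_-\,d(k,k').\tag{6}$$
3. We have $\bar D_p(\sigma)\ge\bar D_p(\sigma/2)$. For an absolute constant $C_0$ and all $h$,
$$\|p-p(\cdot+h)\|_1^2\le C_0\Big[\bar D_p(\sigma)+\frac{h^2}{\sigma^2}\big(\bar D_p(\sigma)-\bar D_p(\sigma/2)\big)\Big].\tag{7}$$

*Proof:* The first three properties in part 1 are direct. Let $e_y(z)=\sqrt2\,ye^{-yz}$, an element of $L^2(0,\infty)$. Then $\|e_y\|^2=y$ and $d(y,y')=\|e_y-e_{y'}\|^2$, which gives the metric property.

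The middle expression in (6) is zero if $y_-=0$. Otherwise it equals
$$\frac{4y^2y'^2}{(y+y')^2}\sum_m\frac{(k_m-k_m')^2}{yk_m+y'k_m'}.$$
Each denominator in the sum lies between $y_-(k_m+k_m')$ and $y_+(k_m+k_m')$. This proves part 2.

For part 3, apply Plancherel's theorem to the Hilbert-space-valued function $u\mapsto e_{p(u)}$. It gives a finite positive measure $\nu$ such that
$$D_p(h)=2\int(1-\cos\omega h)\,\nu(d\omega),\qquad\bar D_p(\sigma)=2\int\big(1-S(\sigma\omega)\big)\,\nu(d\omega),$$
where $S(y)=\sin^2(y/2)/(y/2)^2$. The difference $S(y/2)-S(y)=\sin^2(y/4)\,S(y/2)$ is nonnegative, and it is at least an absolute positive multiple of $y^2$ for $|y|\le1$. For $|y|\ge1$, the quantity $1-S(y)$ is bounded away from zero.

Now use $2(1-\cos\omega h)\le\omega^2h^2$ where $|\sigma\omega|\le1$, and $2(1-\cos\omega h)\le4$ elsewhere. This bounds $D_p(h)$ by an absolute multiple of the bracket in (7). Finally, $\|p-p(\cdot+h)\|_1^2\le2D_p(h)$ by the Cauchy–Schwarz inequality. ∎

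Fix absolute constants $\varepsilon>0$ and $0<\delta_0<1/64$ such that
$$64\sqrt{5C_0\varepsilon}+4\varepsilon\le\tfrac12,\qquad1536\,\delta_0+112\,\delta_0/\varepsilon<\varepsilon/4.\tag{8}$$

**Theorem 5.** Let Assumptions 1 and 2 hold, let $f$ have type II, and let $0<\delta\le\delta_0$. For sufficiently small $\Delta$, every $\eta$-accurate, $(\Delta,\delta)$-private algorithm has $\eta\ge e^{-C/\Delta^2}$.

*Proof:* We describe each construction for Alice. Bob's is obtained by exchanging $(x_1,x_2)$ with $(x_3,x_4)$.

**Step 1: Two hidden moves produce a translation.** By the implicit function theorem, there is an analytic function $\gamma$ near the origin such that the point
$$a(u,v,r)=\big(u+r\gamma(u,v,r),\,r\big)$$
satisfies $f(a(u,v,r),(v,0))=f((u,0),(v,0))$. At $r=0$ we have $\gamma=-f_2/f_1$, so $\partial_v\gamma(0)\ne0$ by Lemma 3.

Choose $w>0$ so that $\kappa_A\le|\partial_v\gamma|\le2\kappa_A$ on $[-2w,2w]^3$ for some $\kappa_A>0$, the same holds for Bob with some $\kappa_B>0$, and all the inputs involved lie in $X$. Let $s$ be a fixed small multiple of $\Delta$, so that $\|a(u,v,r)-(u,0)\|_2\le\Delta$ for $r\in[s,2s]$, and likewise for Bob. Put
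$$I=[-w,w],\quad\kappa=\min\{\kappa_A,\kappa_B\},\quad\sigma_j=2^{-j-1}\kappa sw\ \ (j\ge0),\quad\lambda=\varepsilon\kappa^2s^2.$$
Since $\Delta$ is small, we may assume $\kappa s\le\varepsilon/4$.

Let $u$ and $u'=u+h$ lie in $I$, with $0<|h|\le\sigma_0$. For $v\in I$ and $r\in[s,2s]$, define $v'$ by
$$\gamma(u',v',r)=\gamma(u,v,r)-h/r,\qquad\text{that is,}\qquad a(u',v',r)=a(u,v,r).\tag{9}$$
For small $s$, the number $\gamma(u,v,r)-h/r$ is within $2|h|/s$ of $\gamma(u',v,r)$. So there is a unique solution $v'\in[-2w,2w]$, and
$$|v'-v|\le\frac{2|h|}{\kappa_As},\qquad\frac12\le\frac{\partial v'}{\partial v}\le2,\qquad\Big|\frac{\partial v'}{\partial r}\Big|\ge\frac{|h|}{16\kappa_As^2}.\tag{10}$$
For the last bound, differentiate (9):
$$\partial_v\gamma(u',v',r)\,\frac{\partial v'}{\partial r}=\frac h{r^2}+\partial_r\gamma(u,v,r)-\partial_r\gamma(u',v',r).$$
The first term on the right has size at least $|h|/(4s^2)$. The remaining difference is $O(|h|/s)$, and hence at most $|h|/(8s^2)$ for small $s$.

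Let $r$ be uniform on $[s,2s]$. By (10), for fixed $v$ the variable $v'-v$ has density at most $16\kappa_As/|h|$, supported in $[-2|h|/(\kappa_As),\,2|h|/(\kappa_As)]$. Therefore every integrable $q$ satisfies
$$\mathbb E_r\int_I|q(v)-q(v')|\,dv\le64\sup_{|h'|\le2|h|/(\kappa s)}\|q-q(\cdot+h')\|_1.\tag{11}$$

**Step 2: The privacy budget.** Let $u,v$ be uniform on $I$, with $u,v,r$ independent. Apply Lemma 4 to three input distributions: that of $((u,0),(v,0))$, and the two obtained by applying Alice's move or Bob's move. From now on, probabilities refer to the finite protocol run on $((u,0),(v,0))$, and we consider only $\tau$ of positive probability. Given $\tau$, the variables $u,v,r$ are independent and $r$ is uniform. Let $p_\tau$ and $q_\tau$ be the conditional densities of $u$ and $v$.

Call a triple $(u,v,r)$ *balanced* at $\tau$ if
$$\tfrac12\,\alpha_\tau(u,0)\le\alpha_\tau(a(u,v,r))\le2\,\alpha_\tau(u,0).$$
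If Alice speaks at $\tau$, let $k_\tau(a)$ be the law of her next message on input $a$, and abbreviate $k_\tau(u,0)$ to $k_\tau(u)$. For $p_\tau(u)>0$ put
$$\Lambda_\tau(u)=\mathbb E_r\int q_\tau(v)\,\mathbf 1\{(u,v,r)\text{ balanced at }\tau\}\;d\big(k_\tau(u),k_\tau(a(u,v,r))\big)\,dv.$$

Fix a triple, and let $P,P'$ be the transcript laws before and after Alice's move. The quantity $d(P,P')\le2\,\mathrm{TV}(P,P')$ telescopes over the protocol tree into the nonnegative increments in (6). At a balanced $\tau$ where Alice speaks, the increment is at least $\frac14P(\tau)\,d\big(k_\tau(u),k_\tau(a(u,v,r))\big)$. The average of $\mathrm{TV}(P,P')$ over triples is at most $2\delta$. Hence
$$\sum_{\tau:\ \text{Alice speaks}}\Pr(\tau)\int p_\tau\Lambda_\tau\le16\,\delta.\tag{12}$$

Let $E$ be the event that the triple is unbalanced at some time in the execution. At the first such $\tau$ we have $|P(\tau)-P'(\tau)|\ge P(\tau)/2$. Summing over these disjoint events and averaging gives $\Pr(E)\le8\delta$.

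We *discard* the value $u$ at the first $\tau$ with $\Pr(E\mid u,\tau)>\varepsilon$, and it stays discarded afterwards. By the maximal inequality for martingales,
$$\Pr(u\text{ is ever discarded})\le8\delta/\varepsilon.\tag{13}$$
Let $\tilde p_\tau$ be $p_\tau$ set to zero on the discarded values. Define $\tilde q_\tau$ in the same way from Bob's move.

**Step 3: The potential.** Define
$$\Phi_\tau=2-\|\tilde p_\tau\|_1-\|\tilde q_\tau\|_1+\min_{j\ge0}\Big[\bar D_{\tilde p_\tau}(\sigma_j)+\bar D_{\tilde q_\tau}(\sigma_j)+\lambda j\Big].$$
Suppose $\Phi_\tau<\varepsilon$, and let $j$ attain the minimum. Comparing $j$ with $j+1$ shows that the two differences $\bar D(\sigma_j)-\bar D(\sigma_j/2)$ have sum at most $\lambda$. Both are nonnegative, so each is at most $\lambda$. By (7),
$$\|\tilde p_\tau-\tilde p_\tau(\cdot+h')\|_1,\ \ \|\tilde q_\tau-\tilde q_\tau(\cdot+h')\|_1\le\sqrt{5C_0\varepsilon}\qquad\text{for }|h'|\le\frac{2\sigma_j}{\kappa s}.\tag{14}$$
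Thus both densities are nearly invariant under shifts about $1/\Delta$ times larger than $\sigma_j$.

**Step 4: One message.** Suppose that Alice speaks at $\tau$, that $\Phi_\tau<\varepsilon$, and that $j$ attains the minimum. We drop the subscript $\tau$. Let $u'=u+h$, with $0<|h|\le\sigma_j$ and $\tilde p(u),\tilde p(u')>0$. With $v'$ from (9), define
$$W(v,r)=\min\{\tilde q(v),\tilde q(v')\}\;\mathbf 1\{(u,v,r)\text{ and }(u',v',r)\text{ are balanced}\}.$$
We claim that
$$\mathbb E_r\int_IW(v,r)\,dv\ge(1-\varepsilon)-64\sqrt{5C_0\varepsilon}-\varepsilon-2\varepsilon\ge\tfrac12.$$
Indeed, $\|\tilde q\|_1\ge1-\varepsilon$. By (11) and (14), passing to the minimum loses at most $64\sqrt{5C_0\varepsilon}$. Since $u$ is not discarded, the first balance condition loses at most $\varepsilon$. Since $u'$ is not discarded, the second loses at most $2\varepsilon$, after the change of variables $v\mapsto v'$ allowed by (10). The last inequality is (8).

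By (9) and the triangle inequality for $\sqrt d$, wherever $W>0$ we have
$$d\big(k(u),k(u')\big)\le2d\big(k(u),k(a(u,v,r))\big)+2d\big(k(u'),k(a(u',v',r))\big).$$
Integrate against $W$, changing variables again in the second term. This gives
$$d\big(k(u),k(u')\big)\le4\Lambda(u)+8\Lambda(u').\tag{15}$$

Suppose Alice sends the message $m$. Before any new discarding, $\tilde p$ becomes $\tilde p(u)k_m(u)/\Pr(m\mid\tau)$, and $\tilde q$ is unchanged. The expected mass of $\tilde p$ is unchanged. By homogeneity, (6) and (15), the expected increase of $D_{\tilde p}(h)$ is at most
$$4\int\min\{\tilde p(u),\tilde p(u+h)\}\,d\big(k(u),k(u+h)\big)\,du\le48\int p\Lambda.$$
This holds for every $|h|\le\sigma_j$, so it also bounds the expected increase of $\bar D_{\tilde p}(\sigma_j)$.

Discarding mass raises each $\bar D$ by at most six times that mass, by the Lipschitz property of $d$. Keeping the same $j$ in the new minimum, we obtain
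$$\mathbb E[\Phi_{\tau m}\mid\tau]\le\Phi_\tau+48\int p_\tau\Lambda_\tau+7\,\mathbb E[\text{newly discarded mass of }u\text{ and }v\mid\tau].\tag{16}$$
The corresponding bound holds when Bob speaks.

**Step 5: Summation.** If $\Phi_\tau\ge\varepsilon$, then $\min\{\Phi,\varepsilon\}$ cannot increase at $\tau$. Otherwise (16) bounds its expected increase. At the root, before any discarding, both densities are uniform on $I$, and the choice $j=0$ gives $\Phi\le2\sigma_0/w=\kappa s$. Discarding at the root is charged in the same way as later discarding.

Use (12) and (13) for both parties. For the complete transcript $\tau$, we get
$$\mathbb E\min\{\Phi_\tau,\varepsilon\}\le\kappa s+2\cdot48\cdot16\,\delta+2\cdot7\cdot8\,\delta/\varepsilon<\varepsilon/2.$$
Hence $\Phi_\tau<\varepsilon$ with probability greater than $1/2$.

**Step 6: Accuracy.** Fix the complete transcript and Bob's data. The values $u$ with $|\hat Y-f|\le5\eta$ lie in an interval of length $\eta'=10\eta/\min_Xf_1$, and $u$ still has density $p_\tau$. By (4) and Markov's inequality, with probability at least $1/2$ some interval of length $\eta'$ has $p_\tau$-mass at least $3/4$.

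Some complete transcript therefore has both this property and $\Phi_\tau<\varepsilon$. Let $j$ be its minimizing index, so that $j<\varepsilon/\lambda=(\kappa s)^{-2}$. If $\sigma_j>\eta'$, the interval is disjoint from its translate by $\sigma_j$, and so
$$\|\tilde p_\tau-\tilde p_\tau(\cdot+\sigma_j)\|_1\ge(3/4-\varepsilon)-1/4.$$
This contradicts (14) and (8). Consequently
$$\eta'\ge\sigma_j\ge\tfrac12\kappa sw\,2^{-1/(\kappa s)^2}.$$
Since $s$ is a fixed multiple of $\Delta$, the theorem follows. ∎

*Proof of Theorem 1:* Theorems 2 and 3 show that the stated radii are attainable. Privacy at one radius implies privacy at every smaller radius. So for types II and III, Theorems 4 and 5 first show that $\Delta^*(\eta)\to0$, and then give the matching upper bounds. ∎

**Remark 1.** Differential privacy with parameters $(\epsilon',\delta')$, imposed on the input pairs of Definition 4, gives $\mathrm{TV}\le e^{\epsilon'}-1+\delta'$. The converses therefore apply to it when these parameters are small. An exact algorithm is $\eta$-accurate for every $\eta>0$. Under the hypotheses of Theorem 1, an exact algorithm for type II or III thus has no positive privacy radius.

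**Remark 2.** The converses use only inputs that differ at two adjacent honest nodes. They concern unbounded adversaries, and do not restrict schemes based on computational assumptions, such as the encrypted variant in [1].

## V. Examples

The following functions show that all three types occur. The radii refer to the setting of Theorem 1.

*Means.* Arithmetic, geometric and power means with fixed positive weights, on a positive interval, have type I. They can be computed exactly with identical views on equivalent inputs.

*Robust location estimates.* Let $f(x)$ minimize $\sum_ig(x_i-\theta)$, where $g$ is even and analytic with $g''>0$. Then (1) holds with $\psi_i=g'(x_i-\theta)$, and
$$f_i/f_l=g''(x_i-f)/g''(x_l-f).$$
By (2) and Lemma 2, type I requires $(\log g'')'$ to be constant. Since $g$ is even, it must then be quadratic. Every other such loss, including $\log\cosh y$ and $\sqrt{1+y^2}$, has type II and radius $\Theta(1/\sqrt{\log(1/\eta)})$.

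*Push-sum with data-dependent weights.* If push-sum is started with numerators $x_i^2$ and denominators $x_i$, it computes $f=\sum_ix_i^2/\sum_ix_i$. On $[2,3]^N$, equation (1) holds with $\psi_i=x_i(x_i-\theta)$. The ratio $f_i/f_l=(2x_i-f)/(2x_l-f)$ depends on the other values, so $f$ has type II. Each of the two sums can be computed exactly and privately, but their ratio cannot.

*Mean plus variance.* On $[0,1]^N$, let $f=\bar x+\frac\beta N\sum_i(x_i-\bar x)^2$, where $\bar x$ is the average and $0<\beta<1/2$. Then $f_i>0$ and
$$Q_{12,34}=-\frac{2\beta}{N^2}\Big(\frac1{f_1}-\frac1{f_2}\Big)\Big(\frac1{f_3}-\frac1{f_4}\Big)\not\equiv0.$$
So $f$ has type III and radius $\Theta(\sqrt\eta)$.

## VI. Conclusions

Under Assumptions 1 and 2, and for a fixed small total variation tolerance, the optimal privacy–accuracy trade-off has exactly three orders. Privacy costs no accuracy for functions of one sum and one distinguished value. It costs an exponentially small error for the other solutions of additive equations, and a quadratic error for all remaining functions. Vector-valued and nonsmooth functions, and the dependence of the constants on $N$, are not treated here.

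## Appendix

*Proof of Lemma 2:* We use a classical separability argument that goes back to Leontief [17]. Let $g$ be smooth on a box in $\mathbb R^n$, $n\ge3$, with nonzero partial derivatives of one sign. Suppose that each ratio $g_i/g_l$ depends only on $(y_i,y_l)$. Fix a point $z$ and define $\varphi_i$ by
$$\varphi_i'(y_i)=(g_i/g_1)(y_i,z_1)\quad(i\ne1),\qquad\varphi_1'(y_1)=\varphi_2'(z_2)\,(g_1/g_2)(y_1,z_2).$$
Then $g_i/g_l=\varphi_i'/\varphi_l'$ for all $i,l$. For $i,l\ne1$, evaluate $(g_i/g_1)/(g_l/g_1)$ at $y_1=z_1$. For $i=1$ and $l\ge3$, evaluate $(g_1/g_2)(g_2/g_l)$ at $y_2=z_2$. Finally, use $g_1/g_2=(g_1/g_3)(g_3/g_2)$.

In the coordinates $\varphi_i(y_i)$, the domain is a box and all partial derivatives of $g$ are equal. Hence $g=G(\sum_i\varphi_i(y_i))$ with $G'\ne0$. The construction depends smoothly on any parameters of $g$.

Part 1: Suppose that (1) holds. Then $f_i/f_l$ is locally a function of $(x_i,x_l,f)$, so it is annihilated by $f_j^{-1}\partial_j-f_m^{-1}\partial_m$. By (2), this says $Q_{il,jm}=0$.

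Conversely, suppose that all $Q_{il,jm}$ vanish on $X$, and hence near $X$ by analyticity. Solve $f=\theta$ locally as $x_N=g(x_1,\dots,x_{N-1};\theta)$. Then $g_i=-f_i/f_N<0$, and for distinct $i,l,j<N$,
$$\partial_j\log(g_i/g_l)=f_j\,Q_{il,jN}=0.$$
So $x_N=G\big(\sum_{i<N}\psi_i(x_i,\theta);\theta\big)$, where $G$ is decreasing in its first argument. Taking $\psi_N=-G^{-1}(x_N;\theta)$ gives (1).

Part 2: For type I we have $f_i/f_l=\varphi_i'/\varphi_l'$ whenever $i,l\ne c$, and (2) gives the stated identities. Conversely, the identities say that these ratios depend only on $(x_i,x_l)$. Apply the separability argument with $x_c$ as a parameter. The resulting $\varphi_i$ do not depend on $x_c$, so $f$ has type I.

Lastly, one of the pairs $\{i,l\}$ and $\{j,m\}$ avoids $c$. The identities in part 2 therefore imply $Q_{il,jm}\equiv0$. ∎

*Proof of Lemma 3:* An analytic function that is not identically zero is nonzero on a dense open subset of $X$. By (2), it suffices to find $t$-separated edges $\{i,l\}$ and $\{j,m\}$ with $Q_{il,jm}\not\equiv0$ for type III, and with $H_{ij}\not\equiv H_{lj}$ and $H_{ij}\not\equiv H_{im}$ for type II.

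Under Assumption 2(a), Lemma 2 provides one nonzero expression of the required kind. By symmetry, all expressions of that kind are nonzero.

Under Assumption 2(b), any two disjoint edges are $t$-separated. We treat the two types in turn.

*Type III.* Suppose that $Q$ vanishes for all pairs of disjoint edges. We show that it vanishes for all index choices, contrary to Lemma 2.

First consider a cycle $1,\dots,n$ with $n\ge4$. The difference $c_i=H_{ij}-H_{i+1,j}$ is the same for all other nodes $j$ of the cycle, because they form a path. Use $j=n$ for the edge $\{1,2\}$, $j=2$ for the edge $\{n,1\}$, and $j=1$ for the rest. Then
$$\sum_ic_i=(H_{1n}-H_{2n})+(H_{n2}-H_{12})+(H_{21}-H_{n1})=0.$$
So $c_i=\chi_i-\chi_{i+1}$ for some functions $\chi_i$. Summing along the arc between $i$ and $l$ that avoids $j$ gives $H_{ij}-H_{lj}=\chi_i-\chi_l$. Thus $Q$ vanishes for any four nodes of a common cycle.

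Next, let $i\ne l$, and suppose that $j\mapsto H_{ij}-H_{lj}$ is constant on each component of $\bar{\mathcal G}-\{i,l\}$. We claim that it is constant. By 2-connectivity, each component is adjacent to both $i$ and $l$. So any two components meet a common cycle through $i$ and $l$, and the preceding paragraph proves the claim.

Apply the claim first when $\{i,l\}$ is an edge. It gives $Q_{il,jm}\equiv0$ for every edge $\{i,l\}$ and every disjoint pair $\{j,m\}$. Since $Q_{il,jm}=Q_{jm,il}$, the hypothesis of the claim now holds for every pair. Hence every $Q$ vanishes.

*Type II.* Here every $Q$ vanishes, so $H_{ij}-H_{lj}$ does not depend on $j$. Write $i\sim l$ if $i=l$ or this difference vanishes identically. Since $N\ge4$, this is an equivalence relation. Call an edge *active* if its endpoints are inequivalent. We need two disjoint active edges.

If there are none, then either all active edges contain some node $c$, or they form a triangle. In the first case, $\bar{\mathcal G}-c$ is connected and has no active edge. All nodes other than $c$ are then equivalent, so $f$ has type I, a contradiction.

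In the second case, take a component of the graph left after deleting the three nodes of the triangle. By 2-connectivity it is adjacent to two of them. These two nodes are joined by a path of inactive edges, so they are equivalent. This contradicts the fact that the edge between them is active. ∎
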